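# TIGHT ORACLE LOWER BOUNDS FOR UNCONSTRAINED MODELS OF EXTREME EIGENSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jiang, Cui and Dai proposed a family of unconstrained models for the $r$ smallest eigenpairs of a real symmetric $n\times n$ matrix $A$, and left open how to choose among them. We study how much a change of model can gain in worst-case oracle complexity. Our lower bounds hold for all randomized algorithms that access $A$ through adaptively chosen linear measurements $\mathrm{tr}(MA)$. Let $\gamma$ be the relative eigengap, and assume $r\le\gamma^3n^{1-\kappa}$ for a fixed $\kappa>0$. For $\gamma\le10^{-4}$, finding the eigenspace to constant accuracy takes $\Theta(nr\log n/\sqrt\gamma)$ measurements. If the measurements come in rounds of size $N$, where $2nr\le N\le n^{2-\kappa}$ and $n^{-o(1)}\le\gamma\le1$, the optimal number of rounds is $(1+o(1))\log(n^2/N)/(2\,\mathrm{arccosh}(1+2\gamma))$. Both bounds are attained by the classical Chebyshev iteration, which needs only gradients of the block quartic model.

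**Key words:** *extreme eigenpairs, unconstrained optimization, oracle complexity, adaptive linear measurements, deformed Wigner matrices*

**Mathematics Subject Classification:** *65F15, 68Q17, 90C06, 90C60*

## 1 Introduction

We are concerned with the eigenspace belonging to the $r$ smallest eigenvalues of a real symmetric matrix $A\in\mathbb R^{n\times n}$. Extending the variational principles of Auchmuty [1], Jiang, Cui and Dai [8] recovered this space from the minimizers of

$$\Phi\Big(\tfrac12\|X^\top X\|_F\Big)+\Psi\Big(\tfrac12\mathrm{tr}\big(X^\top(A-\mu I)X\big)\Big)\tag{1.1}$$

for a large class of functions $\Phi,\Psi$. The simplest member of the family is the quartic model

$$P_\mu(X)=\tfrac14\|X^\top X\|_F^2+\tfrac12\mathrm{tr}\big(X^\top(A-\mu I)X\big),\tag{1.2}$$

which is closely related to the trace-penalty model of Wen *et al.* [17]. The authors of [8] compared several members numerically. They left open which one to choose, and how to design faster methods for such models.

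Behind these questions lies a broader one: can any unconstrained model be essentially better than (1.2)? We consider all models of the form

$$\min_{x\in\mathbb R^d}\ f(x;A)=h\big(x,\langle A,S_1(x)\rangle,\dots,\langle A,S_m(x)\rangle\big),\tag{1.3}$$

where $h$ and the symmetric-matrix-valued maps $S_i$ are differentiable and do not depend on $A$. With $m=1$, this includes (1.1), the block Rayleigh quotient and every differentiable objective that is affine in $A$. The value and the gradient of (1.3) at a point are determined by $m(d+1)$ linear functionals of $A$. We therefore study algorithms that may ask for arbitrary linear functionals.

Much is known when $A$ is accessed only through matrix-vector products. Randomized Krylov methods need $O(r\log n/\sqrt\gamma)$ products, where $\gamma$ is the relative gap [10, 13]. Simchowitz, El Alaoui and Recht [15] proved a matching lower bound when $n$ exceeds a polynomial in $r$ and $1/\gamma$; see also [2, 4].

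These results do not settle the question, for two reasons. First, the gradient of (1.3) may contain information that is expensive to get from products. It may contain the whole diagonal of $A$, for instance, which fewer than $n$ products cannot determine. Second, coordinate methods, such as those in [11] for the quartic model, adapt after every scalar that they read. Charging a full product for each scalar loses a factor $n$ in the lower bound.

For general linear measurements, nonadaptive estimation of the operator norm needs $\Omega(n^2)$ of them [12]. The closest adaptive result is due to Kacham and Woodruff [9]. They showed that low-rank recovery and related spectral problems need $\Omega(\log(n^2/N)/\log\log n)$ rounds of $N$ measurements. That bound does not grow as the gap closes, and it does not address the total cost of fully adaptive algorithms.

We prove two lower bounds for randomized algorithms with unlimited memory and exact arithmetic. Both assume that $r\le\gamma^3n^{1-\kappa}$ for a fixed $\kappa>0$ and that $n$ is large.

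- For $\gamma\le1$ and $N\ge nr$, the number of rounds of $N$ measurements is at least
$$(1-o(1))\,\frac{\log(\gamma^2n^2/N)-O(1)}{2\,\mathrm{arccosh}(1+2\gamma)}$$
(Theorem 2.6). The leading constant is sharp when $\gamma=n^{-o(1)}$ and $2nr\le N\le n^{2-\kappa}$.
- For $\gamma\le10^{-4}$, the total number of measurements is $\Omega(nr\log n/\sqrt\gamma)$, however many rounds are used (Theorem 2.9). This order is sharp. Since a product consists of $n$ measurements, it contains the order of the bound in [15] in this range.

In these ranges, and for fixed $m$, no model (1.3) saves a fixed fraction of the gradient evaluations needed by the quartic model with as many variables. No coordinate method on any such model saves more than a constant factor in partial derivatives.

We take the deformed Wigner instance, and the use of a determinant to measure progress, from [15]. The new step is to attach to the measurements $M_1,\dots,M_t$ the matrix $R_t=\frac2{n+1}\sum_{j\le t}M_j^2$, which replaces the projector onto a Krylov space. An integration by parts, as in the van Trees inequality [6], shows that $R_t$ must act almost as a projector on the hidden subspace. A deterministic lemma then shows that such a sequence can capture that subspace only slowly.

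The measurement model and the hard instance are described in §2.1, and the two lower bounds are proved in §2.2 and §2.3. Section 3 gives the matching algorithm and the consequences for (1.3). Section 4 discusses the scope of the results.

**Notations:** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with $\langle A,M\rangle=\mathrm{tr}(A^\top M)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ the semidefinite order. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_n$, and $Q\in\mathbb R^{n\times r}$ holds orthonormal eigenvectors for the first $r$ of them. The Chebyshev polynomial of degree $j$ is $\mathcal T_j$. The letters $c,C$ denote positive absolute constants that may change from line to line. For $0<\gamma\le1$ we put

$$\omega=\mathrm{arccosh}(1+2\gamma)=2\,\mathrm{arcsinh}\sqrt\gamma,\qquad\text{so that}\qquad\sqrt\gamma\le\omega\le2\sqrt\gamma .$$

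## 2 Lower Bounds for Computing Extreme Eigenspaces

### 2.1 Linear Measurements and a Hard Instance

We work with the class

$$\mathcal A(n,r,\gamma)=\{A\in\mathbb S^n:\ -2\gamma\le\lambda_1\le\lambda_r\le-\gamma,\quad0\le\lambda_{r+1}\le\lambda_n\le1\}.$$

This class is favorable to the algorithm. The scale and the gap are known, and the shift $\mu=0$ satisfies the ideal condition $\lambda_r<\mu\le\lambda_{r+1}$ of [8, Theorem 2.3].

**Definition 2.1.** A *measurement* returns $\langle A,M\rangle$ for a chosen $M\in\mathbb S^n$. An algorithm proceeds in *rounds*. The matrices of each round are measurable functions of a random seed and of the answers from earlier rounds. The algorithm *solves* $\mathcal A(n,r,\gamma)$ if, for every $A$ in this class, it returns $X\in\mathbb R^{n\times r}$ with orthonormal columns such that, with probability at least $1/2$,

$$\|Q^\top X\|_F^2\ge r/2.\tag{2.1}$$

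Rounds of size one give full adaptivity. The following assumption is in force throughout §2.

**Assumption 2.2.** The number $\kappa\in(0,1)$ is fixed, $0<\gamma\le1$, $1\le r\le\gamma^3n^{1-\kappa}$, and $n$ exceeds a constant depending only on $\kappa$.

All $o(\cdot)$ terms in §2 refer to $n\to\infty$ and are uniform in $r$, $\gamma$ and the algorithm. In particular,

$$\delta:=\sqrt{(r+\log n)/n}=\gamma^{3/2}\,o(n^{-\kappa/3}).\tag{2.2}$$

Let $W$ be drawn from the Gaussian orthogonal ensemble, normalized so that $\langle W,M\rangle\sim\mathcal N(0,2\|M\|_F^2/n)$ for $M\in\mathbb S^n$. Let $U\in\mathbb R^{n\times r}$ be independent of $W$, with independent $\mathcal N(0,1/n)$ entries. Put

$$\theta=e^{(1+n^{-\kappa/3})\omega},\qquad\tau=2+n^{-1/2},\qquad B=W+\theta UU^\top,\qquad A=\frac{\tau I-B}{2\tau}.\tag{2.3}$$

Then $1<\theta\le6$. The first lemma is a quantitative form of the usual outlier computation [3].

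**Lemma 2.3.** *The matrix $A$ in (2.3) belongs to $\mathcal A(n,r,\gamma)$ with probability $1-o(1)$.*

*Proof.* We use the following weak consequence of eigenvalue rigidity [5]. With probability $1-o(1)$, we have $\|W\|\le\tau$, and the empirical spectral distribution function of $W$ is uniformly within $n^{-1/2}$ of that of the semicircle law $\varrho$.

Let $g(z)=\int(z-x)^{-1}d\varrho(x)$. Then $g(2\cosh w)=e^{-w}$ for $w>0$, and $|g'(z)|\le1/(z-2)$ for $z>2$. For $i=1,2$, set

$$z_i=\tau(1+2i\gamma),\qquad G_i=(z_iI-W)^{-1},\qquad\omega_i=\mathrm{arccosh}(1+2i\gamma).$$

On the above event, $\|G_i\|\le1/(4\gamma)$. The function $(z_i-x)^{-1}$ has total variation at most $1/(4\gamma)$ on $[-\tau,\tau]$. Hence

$$n^{-1}\mathrm{tr}\,G_i=g(z_i)+O(n^{-1/2}/\gamma)=e^{-\omega_i}+O(n^{-1/2}/\gamma).$$

Condition on $W$. For a unit vector $e\in\mathbb R^r$ and $0<x\le n$, the Hanson–Wright inequality [16] gives

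$$|e^\top U^\top G_iUe-n^{-1}\mathrm{tr}\,G_i|\le C\|G_i\|\sqrt{x/n}$$

with probability at least $1-2e^{-x}$. The unit sphere of $\mathbb R^r$ has a $1/4$-net of size at most $9^r$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Taking $x=4(r+\log n)$ and using (2.2), we obtain, with probability $1-o(1)$,

$$\|U^\top G_iU-e^{-\omega_i}I\|\le C\delta/\gamma=\omega\,o(n^{-\kappa/3}).$$

Since $\omega_1=\omega$ and $\omega_2\ge(1+c)\omega$, it follows that $\theta U^\top G_1U\succ I$ and $\theta U^\top G_2U\prec I$.

The matrix $z_iI-B$ is congruent to $I-\theta G_i^{1/2}UU^\top G_i^{1/2}$. So $B$ has exactly $r$ eigenvalues above $z_1$ and none above $z_2$. By interlacing, its other eigenvalues lie in $[-\tau,\tau]$. The claim follows from (2.3). □

Measuring $A$ is equivalent to measuring $B$. Consider a deterministic algorithm with a budget of $T$ measurements, where we may assume $T\le\dim\mathbb S^n$. By Gram–Schmidt orthogonalization and padding, we may also assume that it uses exactly $T$ orthonormal matrices $M_1,\dots,M_T$. This preserves the rounds and loses no information. Define

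$$y_j=\langle B,M_j\rangle,\qquad W_t=\sum_{j\le t}\langle W,M_j\rangle M_j,\qquad R_t=\frac2{n+1}\sum_{j\le t}M_j^2,$$

and let $\mathcal F_t=\sigma(U,y_1,\dots,y_t)$. Since $\langle W,M_j\rangle=y_j-\theta\langle M_j,UU^\top\rangle$, the matrix $W_t$ is a function of $(U,y_1,\dots,y_t)$. The matrix $R_t$ is a function of the answers alone.

**Lemma 2.4.** *The following statements hold.*

(i) *$0=R_0\preceq R_1\preceq\dots\preceq R_T\preceq I$ and $\mathrm{tr}\,R_t=2t/(n+1)$.*

(ii) *If $vw^\top+wv^\top\in\mathrm{span}(M_1,\dots,M_t)$ for all $w\in\mathbb R^n$, then $R_tv=v$.*

(iii) *$W_t=\mathbb E[W\mid\mathcal F_t]$ and*

$$W_t^2-(1+\tfrac1n)R_t=\mathbb E\big[W^2-(1+\tfrac1n)I\mid\mathcal F_t\big].$$

(iv) *The joint density of $U$ and $y=(y_1,\dots,y_t)$ is*

$$p_t(U,y)=\mathrm{const}\cdot\exp\Big(-\frac n2\|U\|_F^2-\frac n4\sum_{j\le t}\big(y_j-\theta\langle M_j,UU^\top\rangle\big)^2\Big),\tag{2.4}$$

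*and $\nabla_U\log p_t=-n(U-\theta W_tU)$.*

*Proof.* The sum $\sum_jM_j^2$ is the same for every orthonormal basis of $\mathbb S^n$. The standard basis shows that it equals $\frac{n+1}2I$. Complete $M_1,\dots,M_t$ to an orthonormal basis by matrices $M'_j$. Then

$$I-R_t=\frac2{n+1}\sum_j(M'_j)^2.\tag{2.5}$$

This gives (i). Under the hypothesis of (ii), $M'_jv=0$ for all $j$, which gives (ii).

We claim that, given $\mathcal F_t$, the matrix $W-W_t$ is a centered isotropic Gaussian on $\mathrm{span}(M_1,\dots,M_t)^\perp$, with variance $2/n$ in each direction. This holds for $t=0$. If it holds for $t$, then $M_{t+1}$ is an $\mathcal F_t$-measurable unit vector of that space. Conditionally on $\mathcal F_t$, the component along $M_{t+1}$ is then $\mathcal N(0,2/n)$ and independent of the remaining components. This proves the claim by induction, and also proves (2.4).

The claim and (2.5) give $\mathbb E[W\mid\mathcal F_t]=W_t$ and $\mathbb E[W^2\mid\mathcal F_t]=W_t^2+(1+\frac1n)(I-R_t)$, which is (iii). The gradient formula follows by differentiating (2.4), since the $M_j$ are fixed once $y$ is fixed. □

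The next lemma shows that a successful algorithm can make $U^\top R_TU$ large at little extra cost. Put $\ell=\lceil\sqrt{3/\gamma}\,\rceil$.

**Lemma 2.5.** *Suppose that an algorithm solves $\mathcal A(n,r,\gamma)$. One can fix its seed and append $\ell+1$ rounds of at most $nr$ measurements so that the following holds on the input (2.3). With probability at least $0.4$, the final matrix $U^\top R_TU$ has at least $r/3$ eigenvalues that are at least $\gamma/3$.*

*Proof.* By Lemma 2.3 and averaging, there is a seed for which, with probability at least $0.4$, the matrix $A$ lies in the class and (2.1) holds. Append the products $AX,A^2X,\dots,A^{\ell+1}X$. We argue on this event.

By (2.1), at least $r/3$ squared singular values of $Q^\top X$ are at least $1/4$. Thus the range of $X$ contains a subspace $\mathcal X$ of dimension at least $r/3$ on which $\|Q^\top x\|^2\ge\|x\|^2/4$. Define

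$$\pi(\lambda)=\frac1{2\ell+1}\Big(1+2\sum_{j=1}^\ell\mathcal T_j(1-2\lambda)\Big).$$

For $\lambda=\sin^2\varphi$, we have $\pi(\lambda)=\sin((2\ell+1)\varphi)/((2\ell+1)\sin\varphi)$. Hence, on $[0,1]$,

$$|\pi(\lambda)|\le1,\qquad\lambda\pi(\lambda)^2\le(2\ell+1)^{-2}\le\gamma/12.$$

For $\lambda\le-\gamma$, the inequality $\mathcal T_j(1-2\lambda)\ge1+2\gamma j^2$ gives $\pi(\lambda)\ge1+2\gamma\ell(\ell+1)/3\ge3$. So for a unit vector $x\in\mathcal X$ and $v=\pi(A)x$,

$$v^\top\Big(A+\frac\gamma2I\Big)v\le-\frac{9\gamma}8+\frac\gamma{12}+\frac\gamma2<0.$$

In particular $v\ne0$, so $\mathcal V=\pi(A)\mathcal X$ has dimension at least $r/3$.

We may include the condition $\|W\|\le\tau$ in our event, since it fails with probability $o(1)$. Then $A\succeq-\theta UU^\top/(2\tau)$. Therefore

$$\|U^\top v\|^2\ge\frac{\tau\gamma}\theta\|v\|^2\ge\frac\gamma3\|v\|^2\qquad(v\in\mathcal V).$$

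By Lemma 2.4(ii), $R_T$ fixes every vector of $\mathcal V$. It therefore dominates the orthogonal projector onto $\mathcal V$, and the lemma follows. □

### 2.2 The Number of Rounds

We now show that one round can multiply the expected overlap with $U$ by essentially at most $\theta^2$, apart from an additive term proportional to the number of measurements made.

**Theorem 2.6.** *Let Assumption 2.2 hold and let $N\ge nr$. If an algorithm solves $\mathcal A(n,r,\gamma)$ in $K$ rounds of at most $N$ measurements, then*

$$K\ge(1-o(1))\,\frac{\log(\gamma^2n^2/N)-C}{2\omega}.$$

*Proof.* Apply Lemma 2.5 to obtain a deterministic algorithm with $K'=K+\ell+1$ rounds. After padding, it has made $t_k=\min\{kN,\dim\mathbb S^n\}$ measurements by the end of round $k$. Put

$$a_k=\frac1r\,\mathbb E\,\mathrm{tr}(U^\top R_{t_k}U),\qquad q=\theta^2\Big(1+\frac1n\Big).$$

Fix $k$, and write $t=t_k$ and $R=R_{t_{k+1}}$. The matrix $R$ is a function of $y_1,\dots,y_t$. For fixed $y$, the vector field $U\mapsto RU$ has divergence $r\,\mathrm{tr}R$, and $p_t$ has Gaussian decay in $U$. Integration by parts in $U$, Lemma 2.4(iv) and integration over $y$ give

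$$\mathbb E\langle RU,\,U-\theta W_tU\rangle=\frac rn\,\mathrm{tr}R\le\frac{2r(k+1)N}{n^2}.\tag{2.6}$$

Since $W$ is independent of $U$ and $\mathbb EW^2=(1+\frac1n)I$, Lemma 2.4(iii) gives

$$\mathbb E\|W_tU\|_F^2=\Big(1+\frac1n\Big)ra_k.$$

Using $R^2\preceq R$, we find

$$\theta\,\mathbb E\langle RU,W_tU\rangle\le\tfrac12\mathbb E\|RU\|_F^2+\tfrac12\theta^2\,\mathbb E\|W_tU\|_F^2\le\tfrac r2(a_{k+1}+qa_k).$$

Substitution into (2.6) yields

$$a_{k+1}\le qa_k+\frac{4(k+1)N}{n^2},\qquad a_0=0.$$

We have $\sum_{k\ge1}kq^{-k}=q/(q-1)^2$ and $q-1\ge2\omega\ge2\sqrt\gamma$. Together with Lemma 2.5, this gives

$$\frac{0.4\,\gamma}9\le a_{K'}\le\frac{Nq^{K'+1}}{\gamma n^2}.$$

Finally, $\log q=2\omega(1+o(1))$, so $q^{\ell+2}\le C$. Hence $q^K\ge c\gamma^2n^2/N$, and the theorem follows by taking logarithms. □

### 2.3 The Total Number of Measurements

Theorem 2.6 leaves two possibilities open. An algorithm might use very many small rounds, and it might treat the $r$ directions one after another. To handle both, we need an estimate that holds in all directions and at all times.

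**Lemma 2.7.** *For every deterministic algorithm, the following holds with probability at least $0.9$. For all $1\le t\le T$,*

$$U^\top R_tU\preceq\theta^2U^\top R_t^2U+\eta I,\qquad U^\top(R_t-R_{t-1})U\preceq\eta I,\tag{2.7}$$

*where $\eta=C(\delta+T/n^2)$.*

*Proof.* Let $Y=U^\top(W^2-(1+\frac1n)I)U$. We first check that $\mathbb E\|Y\|\le C\delta$. Condition on $U$ and rotate its range onto the first $r$ coordinates. The corresponding block of $W^2$ is $W_{11}^2+W_{21}^\top W_{21}$. The standard norm and covariance estimates for Gaussian matrices [16] give

$$\mathbb E\|W_{11}\|^2\le\frac{Cr}n,\qquad\mathbb E\Big\|W_{21}^\top W_{21}-\frac{n-r}nI\Big\|\le C\sqrt{\frac rn},\qquad\mathbb E\|U\|^2+\mathbb E\|W\|\le C.$$

These imply the bound on $\mathbb E\|Y\|$.

By Lemma 2.4(iii), $W_t$ and $U^\top(W_t^2-(1+\frac1n)R_t)U$ are the conditional expectations of $W$ and $Y$. Markov's inequality and Doob's maximal inequality therefore give an event $\mathcal E$ of probability at least $0.95$ on which, for all $t$,

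$$\|U\|\le C,\qquad\|W_t\|\le C,\qquad U^\top W_t^2U\preceq U^\top R_tU+C\delta I.\tag{2.8}$$

The second inequality of (2.7) holds on $\mathcal E$, because $\|R_t-R_{t-1}\|\le2/(n+1)$.

For the first inequality, we prove an exponential version of (2.6). Fix $t$, a unit vector $e\in\mathbb R^r$ and $s\in\{-\delta,\delta\}$. Put

$$u=Ue,\qquad w=-sR_tu,\qquad U'=U+we^\top.$$

For fixed $y$, the map $U\mapsto U'$ is linear and invertible. Since $\delta\le1/2$, its determinant satisfies $\det(I-sR_t)\ge\exp(-2\delta\,\mathrm{tr}R_t)$. A change of variables gives

$$\mathbb E\Big[\frac{p_t(U',y)}{p_t(U,y)}\det(I-sR_t)\Big]=1.$$

By Markov's inequality, with probability at least $1-e^{-4n\delta^2}$,

$$\log\frac{p_t(U',y)}{p_t(U,y)}\le4n\delta^2+2\delta\,\mathrm{tr}R_t.\tag{2.9}$$

Let $F=U'U'^\top-UU^\top=uw^\top+wu^\top+ww^\top$. By (2.4), the left side of (2.9) equals

$$ns\big(u^\top R_tu-\theta u^\top R_tW_tu\big)-\frac n2\|w\|^2+\frac{n\theta}2w^\top W_tw-\frac{n\theta^2}4\sum_{j\le t}\langle M_j,F\rangle^2 .$$

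On $\mathcal E$, we have $\|w\|\le C\delta$ and $\|F\|_F\le C\delta$. So the last three terms are at most $Cn\delta^2$ in absolute value. If (2.9) holds for both signs of $s$, then on $\mathcal E$

$$\big|u^\top R_tu-\theta u^\top R_tW_tu\big|\le C\delta+4T/n^2.\tag{2.10}$$

Take a union bound over the two signs, the at most $n^2$ values of $t$, and a $1/4$-net of vectors $e$. The failure probability is at most $2n^29^re^{-4(r+\log n)}=o(1)$. The expression inside the absolute value in (2.10) is a quadratic form in $e$. Hence (2.10) extends to all unit vectors $e$ once its right side is doubled.

Finally, (2.8) gives

$$\theta u^\top R_tW_tu\le\tfrac12\theta^2u^\top R_t^2u+\tfrac12\|W_tu\|^2\le\tfrac12\theta^2u^\top R_t^2u+\tfrac12u^\top R_tu+C\delta .$$

Combining this with (2.10) proves the first inequality of (2.7). □

For $\theta$ near one, (2.7) says that $R_t-R_t^2$ is small on the range of $U$. The next lemma is deterministic. It shows that this property alone limits the growth of $U^\top R_tU$.

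**Lemma 2.8.** *Let $0=R_0\preceq\dots\preceq R_T\preceq I$ be symmetric matrices, and let $U\in\mathbb R^{n\times r}$, $\alpha>0$ and $0<\varepsilon\le1/18$. Put $\Gamma_t=\alpha I+U^\top R_tU$. Suppose that, for $1\le t\le T$,*

$$U^\top(R_t-R_t^2)U\preceq\varepsilon\Gamma_t,\qquad\Gamma_t-\Gamma_{t-1}\preceq\varepsilon\Gamma_t.\tag{2.11}$$

*Then*

$$\log\det(\Gamma_T/\alpha)\le18\,\varepsilon\,(2\,\mathrm{tr}R_T+r).$$

*Proof.* We use Naimark's dilation. Put $R_{T+1}=I$ and define the isometry

$$J:\mathbb R^n\to(\mathbb R^n)^{T+1},\qquad Jx=\big((R_j-R_{j-1})^{1/2}x\big)_{j=1}^{T+1}.$$

Let $E_t$ be the orthogonal projector onto the first $t$ blocks, so that $J^\top E_tJ=R_t$. Set $D_t=E_tJU$, and let $\Pi=I-JJ^\top$, which is also an orthogonal projector. Then

$$D_t^\top\Pi D_t=U^\top(R_t-R_t^2)U\preceq\varepsilon\Gamma_t.\tag{2.12}$$

We extract a family of vectors from the path $(D_t)$. Start with $Z=0$, and for $t=1,\dots,T$ do the following.

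(a) Replace $Z$ by $Z+D_t-D_{t-1}$.

(b) While the singular value decomposition of $Z\Gamma_t^{-1/2}$ contains a term $\sqrt\sigma\,vf^\top$ with $\sigma\ge8\varepsilon$, record the unit vector $v$ and replace $Z$ by $Z-\sqrt\sigma\,vf^\top\Gamma_t^{1/2}$.

Each operation in (b) deletes one term of the decomposition, so the loop ends. Let $\nu$ be the total number of recorded vectors.

A recorded vector lies in the range of $Z$ before its deletion and is orthogonal to that range afterwards. Later deletions only shrink the range, and later additions lie in new blocks. Hence the recorded vectors are orthonormal. They all lie in the range of $E_T$.

We first bound the determinant in terms of $\nu$. The increment in (a) lies in a new block, so (a) increases $Z^\top Z$ by exactly $\Gamma_t-\Gamma_{t-1}$. Before (a), we have $Z^\top Z\preceq8\varepsilon\Gamma_{t-1}$. By (2.11), every deleted term therefore has $\sigma\le9\varepsilon$.

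Consider the matrix $\Gamma_t-Z^\top Z$. It starts at $\alpha I$, and it is unchanged when $t$ advances and (a) is performed. Its determinant is $\det\Gamma_t\prod_i(1-\sigma_i)$, where the $\sigma_i$ are the squared singular values of $Z\Gamma_t^{-1/2}$. A deletion thus multiplies the determinant by $(1-\sigma)^{-1}$. At the end, the matrix dominates $(1-8\varepsilon)\Gamma_T$. Consequently,

$$\log\det(\Gamma_T/\alpha)\le-(\nu+r)\log(1-9\varepsilon)\le18\varepsilon(\nu+r).\tag{2.13}$$

It remains to bound $\nu$. Consider

$$H=\Pi(D_t-Z)\Gamma_t^{-1/2},$$

which starts at zero. When $t$ advances and (a) is performed, $D_t-Z$ is unchanged and $\Gamma_t^{-1}$ decreases. So $\|H\|_F^2$ does not increase.

A deletion leaves $H$ unchanged on $f^\perp$ and replaces $Hf$ by $g=\Pi D_t\Gamma_t^{-1/2}f$. By (2.12), $\|g\|^2\le\varepsilon$. The deletion changes $\|H\|_F^2$ by $\|g\|^2-\|Hf\|^2$, where $H$ denotes the matrix before the deletion. Since $\|H\|_F^2$ stays nonnegative, summation over all deletions gives

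$$\sum\|Hf\|^2\le\sum\|g\|^2\le\nu\varepsilon.$$

At each deletion, $\sqrt\sigma\,\Pi v=g-Hf$. Therefore

$$8\varepsilon\sum\|\Pi v\|^2\le2\sum\big(\|g\|^2+\|Hf\|^2\big)\le4\nu\varepsilon .$$

Since $\|J^\top v\|^2=1-\|\Pi v\|^2$ and the recorded vectors are orthonormal in the range of $E_T$, we obtain

$$\frac\nu2\le\sum\|J^\top v\|^2\le\mathrm{tr}(J^\top E_TJ)=\mathrm{tr}R_T.$$

Substitution into (2.13) completes the proof. □

We can now prove the lower bound for fully adaptive algorithms.

**Theorem 2.9.** *Let Assumption 2.2 hold and let $\gamma\le10^{-4}$. If an algorithm solves $\mathcal A(n,r,\gamma)$ with at most $T_0$ measurements, in any number of rounds, then*

$$T_0\ge c\,\kappa\,\frac{nr\log n}{\sqrt\gamma}.$$

*Proof.* We may assume $T_0\le nr\log n/\sqrt\gamma$. Lemma 2.5 gives a deterministic algorithm with

$$T\le T_0+(\ell+1)nr\le T_0+4nr/\sqrt\gamma$$

measurements. By (2.2) and Assumption 2.2, the number $\eta$ of Lemma 2.7 is $\gamma^{3/2}o(n^{-\kappa/3})$.

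Put $\varepsilon=1-\theta^{-2}$ and $\alpha=\eta/\varepsilon$. For large $n$,

$$\sqrt\gamma\le\varepsilon\le5\sqrt\gamma\le\frac1{18},\qquad\alpha\le\frac\gamma3\,n^{-\kappa/3}.$$

The events of Lemmas 2.5 and 2.7 have probabilities at least $0.4$ and $0.9$, so some outcome lies in both. For this outcome, (2.7) gives

$$U^\top(R_t-R_t^2)U\preceq\varepsilon U^\top R_tU+\eta I=\varepsilon\Gamma_t,\qquad\Gamma_t-\Gamma_{t-1}\preceq\eta I\preceq\varepsilon\Gamma_t.$$

Thus Lemma 2.8 applies. All eigenvalues of $\Gamma_T/\alpha$ are at least one, and by Lemma 2.5 at least $r/3$ of them are at least $n^{\kappa/3}$. Since $\mathrm{tr}R_T\le2T/n$, we conclude that

$$\frac{\kappa r}9\log n\le\log\det(\Gamma_T/\alpha)\le90\sqrt\gamma\,\Big(\frac{4T}n+r\Big)\le\frac{360\sqrt\gamma\,T_0}n+Cr.$$

For large $n$, the term $Cr$ is at most half of the left side. The theorem follows. □

## 3 Algorithm and Consequences for Unconstrained Models

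### 3.1 A Matching Method for the Quartic Model

The upper bounds come from the classical Chebyshev subspace iteration [14]. Consider (1.2) with $\mu=0$ and $b\ge r$ columns, the additional ones being guard vectors. Since $\nabla P_0(X)=AX+XX^\top X$, the iteration can be written as a first-order method for this model.

**Algorithm 3.1.** (Chebyshev iteration on the quartic model)

**Step 0** Draw $X_0\in\mathbb R^{n\times b}$ with independent standard Gaussian entries.

**Step 1** For $k=0,\dots,K-1$, compute $G_k=\nabla P_0(X_k)-X_kX_k^\top X_k$ and set

$$X_1=X_0-2G_0,\qquad X_{k+1}=2X_k-4G_k-X_{k-1}\quad(k\ge1).$$

**Step 2** Return the matrix $X$ of the $r$ leading left singular vectors of $X_K$.

The following estimate is standard. We include its proof in order to compare constants.

**Proposition 3.2.** *Let $A\in\mathcal A(n,r,\gamma)$, $2r\le b\le n$ and $0<\xi<1$. If*

$$K\ge\frac{\log(n/b)+2\log(1/\xi)+C}{2\omega},$$

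*then, in exact arithmetic, $\|(I-QQ^\top)X\|\le\xi$ with probability at least $0.9$.*

*Proof.* We have $X_K=\mathcal T_K(I-2A)X_0$. The function $\mathcal T_K(1-2\lambda)$ is bounded by one in absolute value on $[0,1]$, and it is at least $e^{K\omega}/2$ for $\lambda\le-\gamma$.

With probability at least $0.9$, we have $\|X_0\|\le C\sqrt n$, and all $r$ singular values of the Gaussian matrix $Q^\top X_0$ are at least $c\sqrt b$ [7]. The $r$-th largest singular value of $X_K$ is then at least $c\sqrt b\,e^{K\omega}$, while $\|(I-QQ^\top)X_K\|\le C\sqrt n$. Hence $\|(I-QQ^\top)X\|\le C\sqrt{n/b}\,e^{-K\omega}$. □

The choice $\xi=1/2$ implies (2.1). With $b=\lfloor N/n\rfloor$, the proposition matches Theorem 2.6, including its leading constant, when $\gamma=n^{-o(1)}$ and $2nr\le N\le n^{2-\kappa}$. With $b=2r$, it matches Theorem 2.9 up to a factor depending only on $\kappa$. The order $nr\log n/\sqrt\gamma$ also suffices for every inverse polynomial accuracy $\xi$.

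### 3.2 General Unconstrained Models

By a *first-order method* for (1.3) we mean any randomized procedure that learns about $A$ by evaluating $f$ and $\nabla f$ at points of its choice. By a *coordinate method* we mean one that evaluates a single function value or partial derivative at a time. In both cases a final Rayleigh–Ritz step on at most $2r$ columns is free.

First-order methods include the Barzilai–Borwein method of [8], nonlinear conjugate gradients and quasi-Newton methods, with line search evaluations counted.

**Theorem 3.3.** *Fix $\kappa\in(0,1)$ and $m\ge1$, and let $n\to\infty$.*

(i) *Suppose that $n^{-o(1)}\le\gamma\le1$ and $2nr\le d\le n^{2-\kappa}$. Every first-order method that solves $\mathcal A(n,r,\gamma)$ through a model (1.3) with $d$ variables needs, in the worst case, at least*

$$(1-o(1))\,\frac{\log(n^2/d)}{2\,\mathrm{arccosh}(1+2\gamma)}$$

*evaluations. The quartic model with at most $d$ variables attains this number up to a factor $1+o(1)$.*

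(ii) *Suppose that $\gamma\le10^{-4}$ and $r\le\gamma^3n^{1-\kappa}$. Every coordinate method that solves $\mathcal A(n,r,\gamma)$ through a model (1.3), with any number of variables, needs $\Omega(nr\log n/\sqrt\gamma)$ evaluations in the worst case. The quartic model attains this order.*

*Proof.* By the chain rule, $f(x;A)$ and $\nabla f(x;A)$ are determined by the numbers $\langle A,S_i(x)\rangle$ and $\langle A,\partial_jS_i(x)\rangle$. These form one round of $N=m(d+1)$ measurements. A single function value or partial derivative needs at most $2m$ measurements. The Rayleigh–Ritz step is one further round of at most $2nr$ measurements.

In (i), Assumption 2.2 holds with $\kappa/2$ in place of $\kappa$, and

$$\log(\gamma^2n^2/N)=(1-o(1))\log(n^2/d).$$

The lower bound follows from Theorem 2.6. The upper bound is Proposition 3.2 with $b=\lfloor d/n\rfloor$.

In (ii), the lower bound follows from Theorem 2.9. The upper bound is Proposition 3.2 with $b=2r$, since each gradient then consists of $2nr$ partial derivatives. □

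Theorems 2.6 and 2.9 apply to more than (1.3). An algorithm may change its model or its shift during the run. It may read entries, form linear sketches of $A$, and build a preconditioner from anything it has measured. Polynomial filters are covered as well, each multiplication by $A$ being one round.

## 4 Discussions and Conclusions

We determined the order of the number of adaptive linear measurements needed to compute an extreme eigenspace, and the leading term of the number of rounds. In the parameter ranges of Theorem 3.3, the quartic model with guard vectors is optimal in both senses among the models (1.3). Other choices of $\Phi$ and $\Psi$ may help a particular method or a particular matrix, but they cannot improve the optimal worst-case count. In the range of part (i), additional variables help only through the factor $\log(n^2/d)$, and guard vectors already realize that gain.

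The results have limits.

- The hard matrices are dense. A sparse matrix with a known pattern can be read with one measurement per nonzero entry, so the bounds do not extend to such classes.
- Free access to a factorization of $A$ or to shifted solves lies outside the measurement model.
- Only accesses to $A$ are counted. The upper bounds ignore the remaining arithmetic and rounding errors, and they say nothing about the rate of the Barzilai–Borwein method in [8].

Three questions remain open: the complexity for gaps smaller than Assumption 2.2 allows, the sharp dependence on very high accuracies, and the best constant in Theorem 2.9. The last would measure exactly how much a coordinate method can gain over a block method.
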